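# On Additive Scoring Functions for Ranking-based Tests of Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking-based test rejects the independence of $X$ and $Y$ when a learned scoring function separates their joint law from the product of its marginals, with an area under the ROC curve (AUC) above $1/2$. An additive score $f(x)+g(y)$ has the same mean under the two laws, and is no better than a constant for any convex surrogate loss. We show that additive scores nevertheless detect every dependence, except between two fair coins, and we determine by how much. For atomless marginals, the best additive AUC exceeds $1/2$ by at least $\alpha/3$ and by at most $c_0\,\alpha\log(1/\alpha)+O(\alpha)$. Here $\alpha$ is Rosenblatt's strong mixing coefficient and $c_0$ is $\pi/2$ divided by Catalan's constant. Both constants are optimal. The best additive AUC never exceeds $2/3$, and we characterize the laws with atomless marginals for which it equals $2/3$. Sums of one-coordinate stumps obey a dimension-free lower bound with optimal exponent, which yields a distribution-free test, consistent against all alternatives with continuous coordinates.

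## 1 INTRODUCTION

Let $(X,Y)$ be a random pair in a product $\mathcal X\times\mathcal Y$ of standard Borel spaces, with law $F$ and marginals $H$ and $G$. From independent copies of the pair, one wishes to decide between
$$\mathcal H_0:\ F=H\otimes G\qquad\text{and}\qquad \mathcal H_1:\ F\ne H\otimes G .$$

**Bipartite ranking for testing independence.** Limnios and Clémençon [11] learn a scoring function $s(x,y)$ that ranks draws from $F$ above draws from $H\otimes G$, and apply a two-sample rank test to the scores of held-out data. Cai, Lei and Roeder [3] proposed a related procedure based on a classifier. Over all scoring functions, the best excess of the AUC over $1/2$ is equivalent to the total variation distance between the two laws [3, Proposition 2.1].

The power guarantees in these works assume that the approximation error is smaller than the signal; see [11, Theorem 2] and [3, Theorem 3.2]. They do not say which dependences a given, misspecified class of scores can detect. We ask this for the class that looks least suitable:

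*How much dependence can a score $f(x)+g(y)$, with no interaction between $x$ and $y$, detect?*

This class contains linear models, generalized additive models and ensembles of decision stumps. One might expect the answer to be "none", since the two laws have the same marginals. Logistic regression is set aside for this kind of reason in [3]. But the AUC is the mean of the *rank* of the score, and the rank of a sum is not additive.

**Our contributions.** Let $\Delta^*(F)$ be the supremum of $\mathrm{AUC}-1/2$ over additive scores. We prove that:

1. $\Delta^*(F)=0$ if and only if $X$ and $Y$ are independent or are both fair coins (Theorem 1).
2. For atomless marginals, $\alpha/3\le\Delta^*\le c_0\,\alpha\log(1/\alpha)+15\alpha$. The lower bound is attained at every value of $\alpha$, and $c_0$ cannot be lowered (Theorem 2).
3. Always $\Delta^*\le1/6$. For atomless marginals, equality holds exactly when a uniform variable computed from $X$ can be made arbitrarily close to one computed from $Y$ (Theorem 3).
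4. Scores that are additive in every single coordinate still detect all dependences, with a bound that does not involve the dimension (Theorems 4 and 5).

**Connection to extremal problems.** To our knowledge the quantity $\Delta^*$ has not been studied, but two lines of work are close.

Bellec and Fritz [1, Theorem 1.5] show that $\sup \mathbb P(2\xi_1<\xi_2+\xi_3)=2/3$ over i.i.d. variables. This corresponds to the case $Y=X$, $f=g$ of the bound $\Delta^*\le1/6$. We use their averaging over three copies and their geometrically spaced values. The extension of their bound to arbitrary joint laws is immediate; the new part of Theorem 3 is the description of the extremal and nearly extremal laws.

The logarithm in Theorem 2 is that of the triangular projection of Kwapień and Pełczyński [10]. It also appears in the comparison between orderings and the cut norm by Charikar, Makarychev and Makarychev [4]. Srinivasan and Yehudayoff [15] found the sharp constant for the discrepancy of the greater-than matrix against *complex* test vectors. The coefficient $\alpha$ involves real signs, for which their result gives the order but not the constant. We follow the same scheme, a Fourier representation matched by a Hilbert kernel, with square waves in place of characters.

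Section 2 fixes the notation and settles the qualitative question. Section 3 states the quantitative results and the test, Section 4 gives examples, and Section 5 concludes. Auxiliary facts and proofs are in the appendices.

## 2 PRELIMINARIES

Throughout, $\Pi=H\otimes G$ and $\nu=F-\Pi$, so that both marginals of $\nu$ vanish. All sets and functions are measurable, $\mathbb I_A$ is the indicator of $A$, and $\operatorname{sgn}0=0$.

### 2.1 Bipartite Ranking with Additive Scores

**The AUC criterion.** Let $Z_+\sim F$ and $Z_-\sim\Pi$ be independent. For a real scoring function $s$, with ties counted one half,
$$\Delta(s):=\mathrm{AUC}(s)-\tfrac12=\tfrac12\,\mathbb E\operatorname{sgn}\big(s(Z_+)-s(Z_-)\big).$$
This expectation vanishes if $F$ is replaced by $\Pi$. Hence
$$\Delta(s)=\mathbb E\,D_s\big(s(Z_-)\big),\qquad D_s(t):=\tfrac12\int\operatorname{sgn}(s-t)\,d\nu . \tag{1}$$
We call $s$ *additive* if $s(x,y)=f(x)+g(y)$, and set
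$$\Delta^*(F)=\sup\{\Delta(s):\ s\text{ additive}\}.$$
Since $\Delta(-s)=-\Delta(s)$, this is also the supremum of $|\Delta(s)|$.

**Convex surrogates.** Ranking algorithms such as RankBoost [7] replace the sign by a convex loss. On additive scores, this removes all information about dependence.

**Proposition 1.** *Let $\ell:\mathbb R\to\mathbb R$ be convex, and let $s(x,y)=f(x)+g(y)$ with $f\in L^1(H)$ and $g\in L^1(G)$. Then, for every $F$,*
$$\mathbb E\,\ell\big(s(Z_+)-s(Z_-)\big)\ge\ell(0).$$

This is Jensen's inequality, because $\mathbb E s(Z_+)=\mathbb E s(Z_-)$.

### 2.2 On Dependence through Additive Scores

The AUC itself behaves differently. We call a random variable a *fair coin* if it is uniformly distributed on two points.

**Theorem 1.** *For any law $F$, the three statements below are equivalent.*

*(i) $\Delta^*(F)=0$.*

*(ii) $\Delta(s)=0$ for all scores of the forms $2\mathbb I_A(x)+\mathbb I_B(y)$ and $\mathbb I_A(x)+2\mathbb I_B(y)$.*

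*(iii) Either $X$ and $Y$ are independent, or both are fair coins.*

*Moreover, for $s(x,y)=2\mathbb I_A(x)+\mathbb I_B(y)$,*
$$\Delta(s)=\big(H(A)-\tfrac12\big)\,\nu(A\times B). \tag{2}$$

## 3 METHODOLOGY AND THEORY

We first study weak dependence, then the strongest dependence that additive scores can register, and finally the test based on sums of stumps.

### 3.1 Sharp Comparison with the Strong Mixing Coefficient

Rosenblatt's coefficient [14] is
$$\alpha=\alpha(F)=\sup_{A,B}|\nu(A\times B)|\in[0,\tfrac14].$$
Let $\mathrm{Cat}=\sum_{k\ge0}(-1)^k(2k+1)^{-2}$ be Catalan's constant, and put
$$c_0=\frac{\pi}{2\,\mathrm{Cat}}=1.7149\ldots$$
For $\theta\in[0,1]$, let $F_\theta$ have density $1+\theta e(x)e(y)$ on $[0,1]^2$, where $e=1$ on $[0,\frac12]$ and $e=-1$ on $(\frac12,1]$. Then $\alpha(F_\theta)=\theta/4$.

**Theorem 2** (Sharp two-sided bounds).

*(i) If $H$ and $G$ are atomless, then $\Delta^*(F)\ge\alpha/3$.*

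*(ii) Equality holds in (i) for $F_\theta$, for every $\theta\in[0,1]$.*

*(iii) For every $F$ and every additive $s$,*
$$|\Delta(s)|\le\sup_t|D_s(t)|\le c_0\,\alpha\log(1/\alpha)+15\alpha .$$

*(iv) There is an absolute constant $C$ such that, for all small $a>0$, some law $F$ on $[0,1]^2$ with uniform marginals satisfies $\alpha(F)\le a$ and*
$$\Delta^*(F)\ge c_0\,a\,\big(\log(1/a)-2\log\log(1/a)-C\big).$$

Thus unrestricted scores measure the total variation distance from independence, while additive scores measure $\alpha$, up to a logarithm that cannot be removed. Neither bound depends on the dimensions of $X$ and $Y$. By Theorem 1, the assumption in (i) cannot simply be dropped.

### 3.2 The Largest AUC and the Extremal Laws

For atomless marginals, define
$$\gamma(F)=\inf\ \mathbb E\,|u(X)-v(Y)|,$$
where the infimum is over all $u,v$ such that $u(X)$ and $v(Y)$ are uniform on $[0,1]$.

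**Theorem 3** (The value $2/3$). *For every $F$, every additive score has $\mathrm{AUC}\le2/3$. There is an absolute constant $c>0$ such that, if $H$ and $G$ are atomless,*
$$c\,\gamma(F)^4\ \le\ \tfrac16-\Delta^*(F)\ \le\ \tfrac12\gamma(F).$$
*In particular, $\Delta^*(F)=1/6$ if and only if $\gamma(F)=0$.*

For atomless marginals, $6\Delta^*$ is therefore a measure of dependence with values in $[0,1]$. It is symmetric, it is invariant under bimeasurable bijections of each variable, and it vanishes only under independence.

It equals $1$ whenever one variable is a function of the other. It is less than $1$ whenever $F\ll\Pi$. Indeed, $\Pi(|u-v|\le t)\le2t$, so for some $t>0$ we have $F(|u-v|\le t)\le1/2$ for all admissible $u,v$.

### 3.3 Sums of Stumps and Nonasymptotic Guarantees

Let now $\mathcal X=\mathbb R^q$, $\mathcal Y=\mathbb R^l$ and $d=q+l$, and write $z=(x,y)$. We forbid interactions within $x$ and within $y$ as well.

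**Assumption 1.** Each of the $d$ coordinates of $(X,Y)$ has a continuous distribution function.

A *stump* is the indicator of a half-space $\{z_j\le t\}$ or $\{z_j>t\}$. A *$k$-box* is an intersection of at most $k$ such half-spaces. Let $\mathcal S_K$ be the class of linear combinations of at most $K$ stumps.

**Theorem 4** (Dimension-free bound).

*(i) Under Assumption 1, for every $k$-box $A$ and every integer $m\ge1$, some $s\in\mathcal S_{k+m}$ satisfies*
$$\Delta(s)\ \ge\ \tfrac14\big|F(A)^2-\Pi(A)^2\big|-\frac1{2m}\ \ge\ \tfrac14\,\nu(A)^2-\frac1{2m}.$$

*(ii) The exponent $2$ is optimal. For $\theta\in(0,1]$, $q\ge\theta^{-2}$ and $l=1$, there are a law $F$ with a density and a box $A$ such that $\nu(A)=\theta/4$, while $\Delta(s)\le3\theta^2$ for every score $s(z)=\sum_{j\le d}f_j(z_j)$.*

We apply this to the procedure of [11], with one change. Under $\mathcal H_1$ a shuffled sample is in general not i.i.d.: if $Y=X$, its two columns contain the same values. We therefore build the negative sample from disjoint observations.

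> **Rank test of independence with sums of stumps**
>
> **Input.** $6n$ independent copies of $(X,Y)$, an integer $K\ge1$, and a level $\tau\in(0,1)$.
>
> 1. **Splitting.** Divide the data into two halves. In each half, keep $n$ pairs as the positive sample. Group the other $2n$ pairs two by two. In each group, join the $X$ of the first pair to the $Y$ of the second. These $n$ new pairs form the negative sample.
> 2. **Bipartite ranking.** Let $\hat s$ maximize the empirical AUC of the first half over $\mathcal S_K$.
> 3. **Rank statistic.** Score the second half with $\hat s$, break ties at random, and compute the Mann–Whitney statistic.
>
> **Output.** Reject $\mathcal H_0$ if the statistic exceeds the $(1-\tau)$-quantile of the Mann–Whitney null law.

**Theorem 5** (Error bounds). *The type-I error of this test is at most $\tau$. There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds and that $|F(A)^2-\Pi(A)^2|\ge\varepsilon>0$ for some $k$-box $A$. If*
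$$K\ge k+\lceil4/\varepsilon\rceil\qquad\text{and}\qquad n\varepsilon^2\ge C\big(K\log(nd)+\log(1/\tau)\big),$$
*then the type-II error is at most $2\exp(-n\varepsilon^2/4096)$.*

Boxes determine probability laws. So if $K\to\infty$ and $K\log n=o(n)$, the test is consistent against every alternative satisfying Assumption 1. No condition on the approximation of the likelihood ratio is needed. We do not claim that this sample size is optimal, and we do not study the cost of the nonconvex maximization in Step 2.

## 4 EXAMPLES

**Gaussian vectors.** Let $(X,Y)$ be Gaussian, as in [11, Example 1]. Every linear score has AUC $1/2$, by symmetry. Let $(\xi,\zeta)$ be the first pair of standardized canonical variates, with correlation $\rho$.

As $\lambda\to\infty$, the additive score $-e^{-\lambda\xi}-e^{-\lambda\zeta}$ ranks by $\min(\xi,\zeta)$. Its AUC therefore tends to twice the probability that $\xi'$ is the smallest of $\xi,\zeta,\xi',\zeta'$, where $\xi',\zeta'$ are new independent standard normal variables. The three differences with $\xi'$ have correlations $(1+\rho)/2$, $1/2$ and $1/2$. The trivariate orthant formula $\frac18+\frac1{4\pi}\sum_{i<j}\arcsin\rho_{ij}$ gives, in any dimension,
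$$\Delta^*(F)\ge\frac1{2\pi}\arcsin\frac{1+\rho}{2}-\frac1{12}.$$
The right-hand side increases from $0$ to $1/6$ as $\rho$ goes from $0$ to $1$.

**Noisy copies.** Let $H$ be atomless. Suppose that $Y=X$ with probability $\theta$, and that otherwise $Y$ is an independent draw from $H$. By (1), $\Delta(s)$ is proportional to $\theta$. Theorem 3 then gives $\Delta^*=\theta/6$ exactly.

**A shared fair bit.** If $X=Y$ is a fair coin, every additive score has AUC $1/2$. If each variable is accompanied by its own independent uniform noise, the law becomes $F_1$ up to relabeling, and the best additive AUC is exactly $7/12$. Adding features that are pure noise can thus make a dependence visible.

## 5 CONCLUSION

A scoring function needs no interaction term to reveal dependence through its AUC. For atomless marginals, the signal available to additive scores lies between $\alpha/3$ and $(c_0+o(1))\,\alpha\log(1/\alpha)$ as $\alpha\to0$, and it is always at most $1/6$. All three constants are sharp. Convex surrogate losses miss this signal entirely. The exact value of $\Delta^*$ for Gaussian laws and the best exponent of $\gamma$ in Theorem 3 remain open.

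## A PRELIMINARIES

We use the following known facts.

**Covariance bound.** A function with values in $[-1,1]$ is an average of functions $2\mathbb I_A-1$. Since the marginals of $\nu$ vanish,
$$\Big|\int u(x)v(y)\,d\nu\Big|\le4\alpha\qquad\text{for real }u,v\text{ with }|u|,|v|\le1. \tag{3}$$

**Lyapunov's theorem [12].** Given finitely many finite atomless measures on a space and an integer $m\ge1$, there is a partition into $m$ sets, each carrying a fraction $1/m$ of each measure.

**Erdős's inequality [6].** Let $b_1,\dots,b_N$ be independent and uniform on $\{0,1\}$, and let $|w_i|\ge\xi>0$ for all $i$. Then $\sum_i b_iw_i$ lies in a given half-open interval of length $\xi$ with probability at most $2^{-N}\binom{N}{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$.

**Hoeffding's inequality [8, Section 5].** Let $U$ be a two-sample $U$-statistic of degree $(1,1)$, on samples of size $n$, whose kernel takes values in an interval of length $1$. Then each of $\mathbb P(U-\mathbb EU\ge t)$ and $\mathbb P(U-\mathbb EU\le-t)$ is at most $e^{-2nt^2}$.

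**Conjugate functions.** For $0<r<1$, let
$$Q_r(t)=2\sum_{k\ge1}r^k\sin kt=\frac{2r\sin t}{1-2r\cos t+r^2}$$
be the conjugate Poisson kernel; see [9]. It has mean zero, and $|Q_r|\le2r/(1-r^2)\le1/(1-r)$. Convolutions on the circle are taken with respect to $dt/2\pi$. The next estimate is classical, and we include its short proof.

**Lemma 6.** *If $v$ is real and $|v|\le1$, then $\frac1{2\pi}\int_0^{2\pi}|Q_r*v|\,dt\le8\,\mathrm{Cat}/\pi^2$.*

*Proof.* Start a planar Brownian motion at $a+ib$, with $|a|<1$. Let $\omega(a+ib)$ be the expected absolute value of its imaginary part when it leaves the strip $\{|\mathrm{Re}|<1\}$. The function $\omega$ is harmonic, even in $a$, convex in $b$, and at least $|b|$. Being harmonic and convex in $b$, it is concave in $a$. From $0$, the exit ordinate has density $\frac12\operatorname{sech}(\pi b/2)$. Therefore
$$\omega(a)\le\omega(0)=\int_0^\infty b\operatorname{sech}(\pi b/2)\,db=8\,\mathrm{Cat}/\pi^2 .$$

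We may assume that $v$ is not a.e. constant. Let $\Phi$ be holomorphic on the unit disc, real at $0$, with real part the Poisson integral of $v$. It maps the disc into the strip, and $\mathrm{Im}\,\Phi(re^{it})=Q_r*v(t)$. Thus $|Q_r*v(t)|\le\omega(\Phi(re^{it}))$, whose mean over $t$ is $\omega(\Phi(0))\le\omega(0)$. ∎

## B TECHNICAL PROOFS

### B.1 Proof of Theorem 1

Put $a=H(A)$, $b=G(B)$ and $c=\nu(A\times B)$, and let $s=2\mathbb I_A+\mathbb I_B$. We split $2\Delta(s)$ according to the first components of $Z_+$ and $Z_-$. The two cases where exactly one of them lies in $A$ cancel. The case where both lie in $A$ contributes
$$(ab+c)\,a(1-b)-\big(a(1-b)-c\big)\,ab=ac .$$
Likewise, the case where both lie in $A^c$ contributes $-(1-a)c$. This proves (2).

Clearly (i) implies (ii). Assume (ii) and $\nu\ne0$, and choose $A,B$ with $\nu(A\times B)\neq0$. By (2), $H(A)=1/2$. If $A$ split into two sets $A_1,A_2$ of positive mass, then (2) would give $\nu(A_i\times B)=0$ for both, a contradiction. So $A$ is an atom. The same holds for $A^c$, because $\nu(A^c\times B)\ne0$. Hence $X$ is a fair coin, and by symmetry so is $Y$. This gives (iii).

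Under independence, (i) is clear. If both variables are fair coins, exchanging the two values of $X$ and those of $Y$ simultaneously preserves both $F$ and $\Pi$. It turns an additive $s$ into a constant minus $s$. So $\Delta(s)=-\Delta(s)$, and (i) holds. ∎

### B.2 Proof of Theorem 2

**Part (i).** Fix $A,B$, with $a,b,c$ as above. Replacing both sets by their complements leaves $c$ unchanged, so we may assume $a+b\ge1$. Let $I=(\mathbb I_A(X),\mathbb I_B(Y))$.

Apply Lyapunov's theorem to the measures $\mathbb P(X\in\cdot\,,\,I=i)$. This gives $J=J(X)$, uniform on $\{1,\dots,m\}$ and independent of $I$. A second application gives $J'=J'(Y)$, uniform and independent of $(I,J)$. The variables $I,J,J'$ are then independent under $F$, and also under $\Pi$. Take
$$s_m=-3^{J}\mathbb I_{A^c}-3^{J'}\mathbb I_{B^c}.$$

This score compares $Z_+$ and $Z_-$ as $-\max(J\mathbb I_{A^c},J'\mathbb I_{B^c})$ does, unless the two maxima are equal and nonzero. That event has probability $O(1/m)$. Hence $\Delta(s_m)$ converges to the value of $\Delta$ for the score $-L$, where
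$$L=\max(W\mathbb I_{A^c},\,W'\mathbb I_{B^c})$$
and $W,W'$ are independent uniform variables on $[0,1]$, independent of $I$.

Let $T(w)=\Pi(L<w)+\frac12\Pi(L=w)$. Then $T(0)=ab/2$, and for $0<w\le1$,
$$T(w)=\big(a+(1-a)w\big)\big(b+(1-b)w\big)=ab(1-w)^2+(a+b)w(1-w)+w^2 .$$
The limit of $\Delta(s_m)$ is $\mathbb E_\Pi T(L)-\mathbb E_FT(L)$. On $A\times B$ we have $L=0$. On the two mixed cells $L$ is uniform, and on $A^c\times B^c$ it has density $2w$. These four cells have $\nu$-masses $c,-c,-c,c$. So the limit equals
$$c\Big(2\int_0^1(1-w)T(w)\,dw-\frac{ab}2\Big)=c\,\frac{1+a+b}{6}.$$
Thus $\Delta^*\ge|c|/3$. Take the supremum over $A$ and $B$.

**Part (ii).** Fix $s=f+g$. Let $\xi_\pm$ have the law of $f(X)$ given $e(X)=\pm1$, and let $\zeta_\pm$ have the law of $g(Y)$ given $e(Y)=\pm1$. Take these variables independent, and let primes denote independent copies. By (1),
$$\Delta(s)=\frac\theta{32}\sum_{i,j,k,l\in\{\pm1\}}ij\ \mathbb E\operatorname{sgn}(\xi_i+\zeta_j-\xi'_k-\zeta'_l).$$
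Under the exchange of $(i,j)$ and $(k,l)$, the terms with $ij=kl$ cancel and the others are equal in pairs. Put $V_1=\xi_+-\xi_-$ and $V_2=\zeta_+-\zeta_-$. We obtain $\Delta(s)=\theta(T_1+T_2)/16$, where
$$T_1=\mathbb E\operatorname{sgn}(S_++V_2)-\mathbb E\operatorname{sgn}(S_-+V_2),\qquad S_\pm=\xi_\pm-\xi'_\pm,$$
and $T_2$ is obtained by exchanging the roles of $\xi$ and $\zeta$. It suffices to prove that $T_1+T_2\le4/3$ for any four laws. By adding independent Gaussian noise of vanishing variance, we may assume that they have densities.

For $i=1,2$ and $r\in[0,\infty]$, define the continuous nondecreasing functions
$$p_i(r)=\max\big\{\mathbb P(0<V_i\le r),\ \mathbb P(-r\le V_i<0)\big\}.$$
If $\xi_-$ and $\xi_-'$ are both within distance $r$ of $\xi_+$, on the same side, then $|S_-|\le r$. Conditioning on $\xi_+$ and using Jensen's inequality gives $\mathbb P(|S_-|\le r)\ge p_1(r)^2$. The same bound holds for $S_+$. By the quantile coupling, we may therefore realize $|S_+|$ and $|S_-|$ below a single variable $R\in[0,\infty]$ with $\mathbb P(R\le r)=p_1(r)^2$ for finite $r$.

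Let $\psi(r)=\mathbb E[\operatorname{sgn}(V_2)\,\mathbb I\{|V_2|\le r\}]$. Since $S_\pm$ is symmetric,
$$\mathbb E\operatorname{sgn}(S_\pm+V_2)=\psi(\infty)-\mathbb E\psi(|S_\pm|).$$
For $r,r'\le R$, the increment $\psi(r)-\psi(r')$ is a difference of two numbers in $[0,p_2(R)]$. Consequently,
$$T_1=\mathbb E\big[\psi(|S_-|)-\psi(|S_+|)\big]\le\mathbb E\,p_2(R)=\int(1-p_1^2)\,dp_2 .$$
Symmetrically, $T_2\le\int(1-p_2^2)\,dp_1$.

The path $(p_1,p_2)$ starts at $(0,0)$. Extend it continuously and monotonically to $(1,1)$, which can only increase both integrals. Then
$$T_1+T_2\le\frac43+\int(p_1^2-p_2^2)\,d(p_1-p_2)=\frac43-\frac12\int(p_1-p_2)^2\,d(p_1+p_2)\le\frac43,$$
where the equality is an integration by parts. Hence $\Delta^*(F_\theta)\le\theta/12=\alpha/3$.

**Part (iii).** The first inequality follows from (1). For the second, assume $\alpha>0$ and put $U=f(x)$ and $V=t-g(y)$, so that $2D_s(t)=\int\operatorname{sgn}(U-V)\,d\nu$.

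*Discretization.* Let $n=\lceil1/\alpha\rceil$. The quantiles of $U$ of orders $1/n,\dots,(n-1)/n$ cut the line into fewer than $2n$ cells. Each cell is either a single point or an open interval of $U$-probability at most $1/n$. Number the cells in increasing order, let $\iota$ map a real number to the index of its cell, and put $M=\iota(U)-\iota(V)$.

Then $|\operatorname{sgn}(U-V)-\operatorname{sgn}M|\le\mathbb I_E$, where $E$ is the event that $U$ and $V$ lie in the same open cell. We have $\Pi(E)\le1/n$. Give each open cell an independent random sign $\sigma$, and put $\sigma=0$ on the point cells. Then $\mathbb I_E$ is the average of $\sigma_{\iota(U)}\sigma_{\iota(V)}$, so (3) gives $F(E)\le1/n+4\alpha$. Hence
$$|D_s(t)|\le\frac12\Big|\int\operatorname{sgn}M\,d\nu\Big|+\frac{F(E)+\Pi(E)}2\le\frac12\Big|\int\operatorname{sgn}M\,d\nu\Big|+3\alpha. \tag{4}$$

*Square waves.* Consider the triangle wave
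$$\Lambda(u)=\frac2\pi\arcsin(\sin u)=\frac8{\pi^2}\sum_{k\ge0}\frac{(-1)^k\sin(2k+1)u}{(2k+1)^2}.$$
It is a correlation of two square waves:
$$\Lambda(u-v)=\frac1{2\pi}\int_0^{2\pi}\operatorname{sgn}\sin(u+\varphi)\,\operatorname{sgn}\cos(v+\varphi)\,d\varphi .$$
By (3), $|\int\Lambda(\lambda M)\,d\nu|\le4\alpha$ for every real $\lambda$.

The partial sine integrals are uniformly bounded, so the series may be integrated term by term. This gives $\int_0^\infty\Lambda(u)\,du/u=4\,\mathrm{Cat}/\pi=2/c_0$. Therefore
$$\frac2{c_0}\operatorname{sgn}M=\Big(\int_0^{1/(2n)}+\int_{1/(2n)}^1+\int_1^\infty\Big)\Lambda(\lambda M)\,\frac{d\lambda}\lambda .$$
We integrate each of the three terms against $\nu$.

In the first, $|\lambda M|\le1$, so $\Lambda(\lambda M)=2\lambda M/\pi$ is additive. Its contribution is $0$.

The second contributes at most $4\alpha\log(2n)$ in absolute value.

The third is an odd function $\kappa(M)$ of the integer $M$. The integral of $\Lambda$ over any interval is at most $\pi/2$ in absolute value, so the second mean value theorem gives $|\kappa(j)|\le\pi/(2|j|)$ for $j\ne0$. By Parseval's identity, $\kappa(j)=\frac1{2\pi}\int_0^{2\pi}w(\lambda)\sin(j\lambda)\,d\lambda$ for some $w$ with
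$$\frac1{2\pi}\int_0^{2\pi}|w|\le\Big(\sum_{j\in\mathbb Z}\kappa(j)^2\Big)^{1/2}\le\frac{\pi^2}{\sqrt{12}}<2.85 .$$
The subtraction formula for the sine and (3) give $|\int\sin(\lambda M)\,d\nu|\le8\alpha$. So this term contributes at most $23\alpha$.

Since $\alpha\le1/4$, we have $2n\le2.5/\alpha$. Now (4) yields
$$|D_s(t)|\le c_0\,\alpha\log(2.5/\alpha)+\tfrac{23}4c_0\,\alpha+3\alpha\le c_0\,\alpha\log(1/\alpha)+15\alpha .$$

**Part (iv).** Put $\eta=1/\log(1/a)$ and $\epsilon=\pi c_0a/\eta^2$. Both lie in $(0,1)$ for small $a$. Let $F$ have density
$$1+\epsilon\,Q_{1-\epsilon}\big(2\pi(x-y)/\eta\big)\,\mathbb I\{x\le\eta,\ y\le\eta\}$$
on $[0,1]^2$. This density is nonnegative and has uniform marginals. Writing $\nu(A\times B)=\frac14\int(2\mathbb I_A-1)(2\mathbb I_B-1)\,d\nu$ and applying Lemma 6, we get
$$\alpha(F)\le\frac{\epsilon\eta^2}4\cdot\frac{8\,\mathrm{Cat}}{\pi^2}=a .$$

Take $s(x,y)=x\,\mathbb I\{x\le\eta\}-y\,\mathbb I\{y\le\eta\}$. Since $\int_0^{2\pi}(2\pi-u)\sin ku\,du=2\pi/k$,
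$$D_s(0)=\frac{\epsilon\eta^2}{4\pi^2}\int_0^{2\pi}(2\pi-u)\,Q_{1-\epsilon}(u)\,du=\frac{\epsilon\eta^2}{\pi}\log\frac1\epsilon=c_0\,a\log\frac1\epsilon .$$
Also $s(Z_-)=0$ with probability $(1-\eta)^2\ge1-2\eta$. By (1) and part (iii),
$$\Delta(s)\ge D_s(0)-4\eta\sup_t|D_s(t)|\ge c_0\,a\log(1/\epsilon)-O(a).$$
Finally, $\log(1/\epsilon)=\log(1/a)-2\log\log(1/a)-\log(\pi c_0)$. ∎

### B.3 Proof of Theorem 3

**The bound $1/6$.** Fix $s=f+g$. Equip the plane $E=\{w\in\mathbb R^3:w^1+w^2+w^3=0\}$ with the supremum norm $|\cdot|$, and write $B(w,r)$ for its closed balls. Let $\mu$ be the law of
$$\big(f(X),\ g(Y),\ -f(X)-g(Y)\big)\in E .$$

Three points $w_1,w_2,w_3\in E$ define six *cross sums* $w^1_{\pi(1)}+w^2_{\pi(2)}+w^3_{\pi(3)}$, one for each permutation $\pi$. The three even ones add up to zero, and so do the three odd ones. If the points are i.i.d. with law $\mu$, each cross sum has the law of $s(Z_-)-s(Z_+)$.

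For three numbers with sum zero, the sum of their signs is $-1$ if exactly two are negative, and is nonnegative otherwise. Taking expectations,
$$1-6\Delta(s)\ge\mathbb P(\text{the number of negative even cross sums is not }2)\ge0. \tag{5}$$
The same holds for the odd cross sums. In particular, $\Delta(s)\le1/6$.

**Small $\gamma$ implies a large AUC.** Let $U=u(X)$ and $V=v(Y)$ be uniform. As $\lambda\to\infty$, the score $-e^{\lambda u}-e^{\lambda v}$ ranks by $-\max(u,v)$. Its AUC tends to
$$1-\mathbb E\max(U,V)^2=\tfrac23-\tfrac12\,\mathbb E\big[|U-V|(U+V)\big].$$
Averaging with the same formula for $(1-U,1-V)$ gives $\Delta^*\ge\frac16-\frac12\mathbb E|U-V|$.

**A large AUC implies small $\gamma$.** Fix $s$ and any $\epsilon>1-6\Delta(s)$, and set $\eta=2\epsilon^{1/4}$. We show that $\gamma\le C\eta$ for an absolute constant $C$, which completes the proof. We may assume $\eta<1$.

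Call a triple of points *good* if exactly two of its even cross sums and exactly two of its odd cross sums are negative. This does not depend on the order of the points. By (5), an i.i.d. triple is bad with probability at most $2\epsilon$.

*Step 1: there are no two separated clusters.* We claim that, for $r\ge0$,
$$|w-c|\ge6r\quad\Longrightarrow\quad\mu(B(w,r))^2\,\mu(B(c,r))^2\le8\epsilon . \tag{6}$$
Since $w-c\in E$, the coordinates can be labeled $i,j,k$ so that $w^i-c^i\ge3r$ and $w^j-c^j\le-3r$. Take $a,a'\in B(w,r)$ and $b,b'\in B(c,r)$, and suppose that all four triples among these points are good.

In the triple $(a,b,b')$, the two cross sums that take coordinate $i$ from $a$ are at least $w^i-c^i-3r\ge0$. The other four are therefore negative. Adding the two that take coordinate $k$ from $a$ gives $2a^k<b^k+b'^k$. The same holds for $a'$, so
$$a^k+a'^k<b^k+b'^k .$$
The same argument, applied with coordinate $j$ to the triples $(b,a,a')$ and $(b',a,a')$, gives the reverse strict inequality. Hence one of the four triples is bad, and a union bound proves (6).

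*Step 2: there is a center.* Let $B(c,r_0)$ be a ball of least radius among those of mass at least $\eta$. It exists by tightness and compactness. Adding constants to $f$ and $g$, we may assume $c=0$. Then
$$|w|\ge6r\quad\Longrightarrow\quad\mu(B(w,r))<\eta . \tag{7}$$
For $r<r_0$ this follows from minimality. For $r\ge r_0$ it follows from (6), because $8\epsilon=\eta^4/2$. In particular, $\mu(\{0\})<\eta$.

For $r>0$, the annulus $\{r\le|w|\le24r\}$ is covered by an absolute number $N_0$ of balls of radius $r/6$ centered in it. By (7), its mass is at most $N_0\eta$.

*Step 3: one coordinate determines the distance to the center.* For $r>0$, let $m$ be the mass of
$$T=\{w:\ |w^1|\le r,\ |w|\ge24r\}.$$
Suppose that three points of $T$ have second coordinates differing pairwise by more than $2r$. Each cross sum can be written
$$(w^1_{\pi(1)}-w^1_{\pi(3)})+(w^2_{\pi(2)}-w^2_{\pi(3)}),$$
and has the sign of the second bracket. So three cross sums are positive, and the triple is bad.

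On the other hand, two points of $T$ whose second coordinates differ by at most $2r$ are within distance $4r$ of each other. With (7), this gives $m^3-3m^2\eta\le2\epsilon<\eta^3$, whence $m\le4\eta$.

Add the mass of the annulus, and put $C_0=N_0+4$. The first two coordinates play symmetric roles, so
$$\mu\big(|w^i|\le r<|w|\big)\le C_0\eta\qquad(i=1,2). \tag{8}$$
Letting $r\downarrow0$ extends (8) to $r=0$.

*Step 4: conclusion.* Let $R_1=|f(X)|$ and $R_2=|g(Y)|$. By (8), for every $r\ge0$ the events $\{R_1\le r\}$ and $\{R_2\le r\}$ differ by probability at most $2C_0\eta$. By (8) and Step 2,
$$\mathbb P(R_1=r)\le C_0\eta+\mu(|w|=r)\le2C_0\eta .$$

Since $H$ and $G$ are atomless, there are uniform variables $U=u(X)$ and $V=v(Y)$ whose quantile transforms are $R_1$ and $R_2$ almost surely. Fix $t\in(0,1)$, and let $r$ be the $t$-quantile of $R_1$. The events $\{U\le t\}$ and $\{R_1\le r\}$ differ by probability at most $2C_0\eta$. Moreover, $\{R_2\le r\}=\{V\le t'\}$ almost surely, for some $t'$.

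Hence $\{U\le t\}$ and $\{V\le t'\}$ differ by probability at most $4C_0\eta$, which also forces $|t-t'|\le4C_0\eta$. Therefore
$$\gamma\le\mathbb E|U-V|=\int_0^1\mathbb P\big(\{U\le t\}\,\triangle\,\{V\le t\}\big)\,dt\le8C_0\eta .\qquad∎$$

### B.4 Proof of Theorem 4

**Part (i).** Let $\mu=(F+\Pi)/2$. We may assume $\mu(A)>0$. Move the faces of $A$ in from infinity, one after another. By Assumption 1, the $\mu$-mass of the resulting box decreases continuously. Record the box whenever a face reaches its final position, and whenever the mass first reaches a multiple of $1/m$.

This gives boxes $\mathbb R^d=A_0\supset A_1\supset\dots\supset A_K=A$ with $K\le k+m$. Each $A_t$ equals $A_{t-1}\setminus E_t$ for a coordinate half-space $E_t$, and each shell $C_t=A_{t-1}\setminus A_t$ has $\mu(C_t)\le1/m$.

We use the standard representation of a decision list [13] by geometric weights:
$$s=\sum_{t=1}^K\sigma_t2^{-t}\,\mathbb I_{E_t},\qquad\sigma_t\in\{\pm1\}.$$
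This score vanishes on $A$. If $z\in C_t$ and $z'\in A_t$, then $\operatorname{sgn}(s(z)-s(z'))=\sigma_t$. The probability that $Z_+$ and $Z_-$ lie in the same shell is
$$\sum_tF(C_t)\Pi(C_t)\le\sum_t\mu(C_t)^2\le1/m .$$
Hence
$$2\Delta(s)\ge\sum_t\sigma_t\big[F(C_t)\Pi(A_t)-\Pi(C_t)F(A_t)\big]-\frac1m .$$

Put $h_t=\nu(A_t)/\mu(A_t)$, so that $h_0=0$. The bracket equals
$$F(A_{t-1})\Pi(A_t)-\Pi(A_{t-1})F(A_t)=\mu(A_{t-1})\,\mu(A_t)\,(h_{t-1}-h_t).$$
Choose $\sigma_t$ to make each term nonnegative. The sum is then at least
$$\mu(A)^2\,|h_K|=\mu(A)\,|\nu(A)|=\tfrac12\big|F(A)^2-\Pi(A)^2\big|,$$
which proves (i).

**Part (ii).** Let $G_0$ and $G_1$ be uniform on $[0,\frac12]$ and on $(\frac12,1]$, and let $G$ be their average. Put $R=G^{\otimes q}$ and $P_0=G_0^{\otimes q}$. Let $P_1$ be obtained from $P_0$ by redrawing one uniformly chosen coordinate from $G_1$. Define
$$F=(1-\theta)\,R\otimes G+\tfrac\theta2\,(P_0\otimes G_0+P_1\otimes G_1).$$
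Then
$$\Pi=(1-\theta)\,R\otimes G+\tfrac\theta2(P_0+P_1)\otimes G,\qquad\nu=\tfrac\theta4\,(P_0-P_1)\otimes(G_0-G_1).$$
In particular, $\nu(A)=\theta/4$ for $A=(-\infty,\frac12]^{q+1}$.

Let $s(x,y)=f(x)+g(y)$ with $f(x)=\sum_jf_j(x_j)$. We have $|D_s|\le\theta/2$, so the second component of $\Pi$ contributes at most $\theta^2/2$ to (1). The first contributes at most
$$\frac\theta4\,\sup_t\Big|\mathbb E\big[\operatorname{sgn}(f(X^0)-f(X')+t)-\operatorname{sgn}(f(X^1)-f(X')+t)\big]\Big|, \tag{9}$$
where $X^0\sim P_0$, $X^1\sim P_1$, and $X'\sim R$ is independent of both.

We realize these variables as follows. Draw $V_j^0,W_j^0\sim G_0$, $V_j^1,W_j^1\sim G_1$, fair bits $b_j$ and a uniform index $J$, all independent. Let $X^0=(V_j^0)_j$, let $X^1$ be $X^0$ with its $J$-th coordinate replaced by $V^1_J$, and let $X'_j=W_j^{b_j}$. Put
$$\xi_j=|f_j(V_j^1)-f_j(V_j^0)|,\qquad\xi'_j=|f_j(W_j^1)-f_j(W_j^0)|,\qquad N=\#\{j\ne J:\xi'_j\ge\xi_J\}.$$

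The two signs in (9) can differ only if $\xi_J>0$ and $f(X')-t$ lies in the closed interval between $f(X^0)$ and $f(X^1)$, which has length $\xi_J$. Conditionally on everything except the bits, Erdős's inequality bounds the probability of this event by $2(N+1)^{-1/2}$.

The variable $N+1$ has the law of $\#\{j:\xi_j\ge\xi_J\}$. Since $J$ is uniform,
$$\mathbb E(N+1)^{-1/2}\le\frac1q\sum_{i\le q}i^{-1/2}\le\frac2{\sqrt q}.$$
So (9) is at most $2\theta/\sqrt q$, and $\Delta(s)\le\theta^2/2+2\theta/\sqrt q\le3\theta^2$. ∎

### B.5 Proof of Theorem 5

The four samples are independent, and each is i.i.d. with law $F$ or $\Pi$. Under $\mathcal H_0$, conditionally on the first half, the ranks in the second half form a uniform permutation. This proves the bound on the type-I error.

For the type-II error, let $\widehat\Delta(s)$ be the empirical AUC of the first half minus $1/2$, and let
$$\Gamma=\sup_{s\in\mathcal S_K}|\widehat\Delta(s)-\Delta(s)| .$$
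We bound $\Gamma$ by the permutation argument of [8], as in [5].

Fix $n$ pairs of points $(z_i,z_i')$. Up to complementation, a stump has at most $d(2n+1)$ restrictions to these $2n$ points. Once $K$ stumps are fixed, the differences $s(z_i)-s(z_i')$ are $n$ linear forms in the $K$ weights. Such forms have at most $\sum_{i\le K}2^i\binom ni\le(2n+1)^K$ sign vectors, by the usual count of the faces of a hyperplane arrangement. So $\mathcal S_K$ produces at most $M=(d(2n+1)^2)^K$ sign vectors.

The statistic $\widehat\Delta(s)$ is the average, over permutations $\pi$, of the i.i.d. means
$$\frac1{2n}\sum_{i\le n}\operatorname{sgn}\big(s(Z_{+,i})-s(Z_{-,\pi(i)})\big).$$
Convexity, symmetrization and the maximal inequality for finitely many Rademacher averages [2] give $\mathbb E\Gamma\le\sqrt{2\log(2M)/n}$. This is at most $\varepsilon/64$ if $C$ is large enough.

Changing one of the $2n$ points changes $\Gamma$ by at most $1/n$. The bounded differences inequality [2] then gives
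$$\mathbb P(\Gamma>\varepsilon/32)\le e^{-n\varepsilon^2/4096}.$$

By Theorem 4(i) with $m=\lceil4/\varepsilon\rceil$, some $s\in\mathcal S_K$ has $\Delta(s)\ge\varepsilon/8$. On the event $\{\Gamma\le\varepsilon/32\}$, it follows that $\Delta(\hat s)\ge\varepsilon/16$.

Normalize the test statistic as an empirical AUC minus $1/2$. With ties broken by independent uniform labels, it is, conditionally on the first half, a two-sample $U$-statistic with mean $\Delta(\hat s)$. By Hoeffding's inequality, its null quantile is at most $\sqrt{\log(1/\tau)/(2n)}$, which is at most $\varepsilon/32$ for large $C$. On the event $\{\Gamma\le\varepsilon/32\}$, the same inequality bounds the conditional probability of acceptance by $e^{-n\varepsilon^2/512}$. Adding the two error probabilities gives the result. ∎
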